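# Minors and global uniqueness for linear complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a Euclidean Jordan algebra of rank $r$ with symmetric cone $K$. A linear transformation $M$ on $V$ has the GUS-property if, for every $q\in V$, exactly one $x$ satisfies
$$x\in K,\quad y:=Mx+q\in K\quad\text{and}\quad x\circ y=0.$$
For a single second-order cone, Balaji characterized this property by the P-property and two inequalities on the boundary of the cone. We attach $2^r$ minors of $M$ to each ordered Jordan frame. When $K$ is any product of second-order cones and half-lines, we prove that $M$ has the GUS-property if and only if it has the P-property and all these minors are nonnegative. Here the P-property can be weakened to nondegeneracy. On every symmetric cone, we prove that the minors are all positive if and only if $M$ has the GUS-property with a Lipschitz solution map. We also characterize the GUS-property on every symmetric cone by the positivity of one determinant at all strictly complementary pairs. It follows that the GUS-property always passes to the transpose.

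*MSC:* 90C33, 17C55

*Keywords:* Euclidean Jordan algebra; second-order cone; GUS-property; P-property; minors

## 1. Introduction

Let $(V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with unit $e$, rank $r$ and cone of squares $K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Any other associative inner product reduces to this one by rescaling the simple ideals. For a linear transformation $M$ on $V$ and $q\in V$, the problem $\mathrm{LCP}(M,q)$ asks for $x$ such that
$$x\in K,\quad y:=Mx+q\in K\quad\text{and}\quad \langle x,y\rangle=0 .$$

**Definition 1.** $M$ has the *GUS-property* if $\mathrm{LCP}(M,q)$ has exactly one solution for each $q\in V$. It has the *Lipschitzian GUS-property* if, in addition, this solution is a Lipschitz function of $q$.

On $\mathbb R^n_+$, both properties are equivalent to the positivity of all principal minors [4]. Robinson [13] extended this criterion to polyhedral sets.

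For symmetric cones, Gowda, Sznajder and Tao [8] introduced the P-property. They showed that GUS is equivalent to the P-property together with a commutativity condition on the solutions of all the problems $\mathrm{LCP}(M,q)$. They also showed that the Lipschitzian GUS-property forces positive principal minors. The effect of cone automorphisms on these properties is studied in [7], and Lipschitz continuity for special classes of transformations in [2,9]. Pang, Sun and Sun [12] relate Lipschitz invertibility to the signs of all limiting Jacobians and an index condition. Ma and Sun [11] prove that strong regularity is equivalent to the Aubin property over $C^2$-cone reducible sets. These last two results do not decide the GUS-property, since unique solutions need not be Lipschitz.

Explicit criteria are known for a single second-order cone. Building on Yang and Yuan [16], Balaji [1, Theorem 3] proved that the GUS-property is then equivalent to the P-property of $M$, or of $M^T$, together with
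$$\langle x,Mx\rangle\ge0\quad\text{and}\quad\langle x,M^{-1}x\rangle\ge 0\qquad\text{for all }x\in\partial K. \tag{1}$$
On that cone the GUS-property also passes to $M^T$ [16].

We show that (1) and the principal minors of a matrix are instances of one family of determinants, the *frame minors* of Definition 3. Write $L_x$ for the map $u\mapsto x\circ u$. We prove the following.

- On every symmetric cone, $M$ has the GUS-property if and only if $\det(L_xM+L_y)>0$ for all $x,y\in K$ with $x\circ y=0$ and $x+y\in\operatorname{int}K$. Hence $M$ has the GUS-property if and only if $M^T$ does (Theorem 2).
- On every product of second-order cones and half-lines, $M$ has the GUS-property if and only if it has the P-property and nonnegative frame minors. Nondegeneracy can replace the P-property (Theorem 3). The case of one second-order cone contains Balaji's theorem.
- On every symmetric cone, $M$ has the Lipschitzian GUS-property if and only if its frame minors are positive (Theorem 4).

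We do not know whether the second statement holds when $V$ has a simple ideal of rank at least three. For such algebras we prove that nonnegative frame minors are necessary for GUS and that positive ones are sufficient.

### 1.1. Notations

(i) $\Pi_W$ is the orthogonal projection onto a subspace $W$, and $M_W:=\Pi_WM|_W$. We set $\det M_{\{0\}}=1$.

(ii) $\mathcal C:=\{(x,y)\in K\times K:\langle x,y\rangle=0\}$. A pair in $\mathcal C$ is *strict* if $x+y\in\operatorname{int}K$.

(iii) We write $x\le y$ if $y-x\in K$. For $x\in K$, $\operatorname{supp}x$ is the sum of the spectral idempotents belonging to the positive eigenvalues of $x$.

(iv) For a self-adjoint operator $D$ on $V$, put
$$\delta(M,D):=\det(DM+I-D),\qquad \mathcal R(D):=\{(a,b):Db+(I-D)a=0\}.$$
Thus $\delta(M,D)=0$ if and only if $(a,Ma)\in\mathcal R(D)$ for some $a\neq0$. Also $\delta(M,\Pi_W)=\det M_W$. Since $\det(I+XY)=\det(I+YX)$,
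$$\delta(M,D)=\det(MD+I-D)=\delta(M^T,D). \tag{2}$$

### 1.2. Properties of Euclidean Jordan algebras

Our reference for the algebraic facts below is [6].

**(PR1)** An idempotent $c$ gives the Peirce decomposition $V=V(c,1)\oplus V(c,\frac12)\oplus V(c,0)$. Put $V_c:=V(c,1)$, $K_c:=K\cap V_c$ and $M_c:=M_{V_c}$. The numbers $\det M_c$ are the *principal minors* of $M$. The cones $K_c$ are the faces of $K$. The projection onto $V_c$ maps $K$ onto $K_c$, and $\operatorname{int}K$ into the interior of $K_c$ in $V_c$. The reflection $\sigma_c$, equal to $-I$ on $V(c,\frac12)$ and to $I$ on its orthogonal complement, is an algebra automorphism.

**(PR2)** A Jordan frame $c_1,\dots,c_r$ gives $V=\bigoplus_{i\le j}V_{ij}$, where $V_{ii}=\mathbb Rc_i$ and $V_{ji}:=V_{ij}$. We have $V_{ij}\circ V_{jk}\subseteq V_{ik}$ for $i\neq k$, and $V_{ij}\circ V_{kl}=0$ if $\{i,j\}\cap\{k,l\}=\emptyset$. For distinct $i,j,k$,
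$$\|u\circ v\|^2=\tfrac18\|u\|^2\|v\|^2\qquad(u\in V_{ij},\ v\in V_{jk}).$$
In a simple algebra, the spaces $V_{ij}$ with $i\neq j$ have the same positive dimension, and the primitive idempotents form a connected real-analytic manifold.

**(PR3)** Rank is subadditive. Indeed, the Jordan determinant is affine in the direction of any primitive idempotent. So, for primitive $d_1,\dots,d_k$ with $k\le r$, the homogeneous polynomial $\det(\lambda e+\sum t_id_i)$ is affine in each $t_i$, and hence is divisible by $\lambda^{r-k}$.

**(PR4)** The map $z\mapsto(z^+,z^-)$ is a Lipschitz homeomorphism of $V$ onto $\mathcal C$, under which invertible elements correspond to strict pairs. Near an invertible $z=\sum\lambda_ic_i$, the map $z\mapsto z^+$ is smooth. Its derivative $D_z$ acts on $V_{ij}$ as the scalar
$$\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|};$$
see [15]. Hence $\mathcal R(D_z)$ is the tangent space of $\mathcal C$ at $(x,y)=(z^+,z^-)$, and
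$$\det(L_xM+L_y)=\det(L_{x+y})\,\delta(M,D_z),\qquad \det L_{x+y}>0. \tag{3}$$

**(PR5)** The group $\operatorname{Aut}(K)$ acts on $V\times V$ by $g\cdot(a,b):=(ga,g^{-T}b)$. This action preserves $\mathcal C$ and carries the graph of $M$ to the graph of $M^g:=g^{-T}Mg^{-1}$. So $M^g$ has the GUS-property if $M$ does.

We use two kinds of elements of $\operatorname{Aut}(K)$. The first multiplies each $V_{ij}$ by $w_iw_j$, where all $w_i>0$. The second is the Frobenius transformation $\Gamma_c(z)$, $z\in V(c,\frac12)$ [6, Section VI.3]. In the Peirce components of $c$,
$$\Gamma_c(z)u=u+2z\circ u_1+2(e-c)\circ\big(z\circ(z\circ u_1)+z\circ u_{1/2}\big).$$
It satisfies $\Gamma_c(z)^{-T}=\Gamma_{e-c}(-z)$.

**(PR6)** A *spin algebra* is a simple algebra of rank two. Its cone is a second-order cone of dimension $n\ge3$. Put $Jx:=\operatorname{tr}(x)e-x$. This is the usual matrix $\operatorname{diag}(1,-1,\dots,-1)$, so $\det(-J)=-1$. If $c$ is primitive, then $Jc=e-c$, and $J=-I$ on $V(c,\frac12)$. This last space is the tangent space at $c$ to the manifold of primitive idempotents.

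Put $T_c:=(Jc)^\perp$, and $D(c,s):=D_{c-sJc}$ for $s>0$. Every $D_z$ is $0$, $I$ or some $D(c,s)$. By (PR4),
$$\begin{aligned}\mathcal R(D(c,s))&=\{(a,b):a\in T_c,\ b-sJa\in\mathbb RJc\},\\ \delta(M,D(c,s))&=(1+s)^{2-n}\det(M-sJ)_{T_c}.\end{aligned} \tag{4}$$
In particular, $\delta(M,D(c,s))=0$ if $Mc$ or $M^Tc$ lies in $\mathbb RJc$.

**Definition 2.** $M$ has the *P-property* [8] if $x=0$ whenever $x$ and $Mx$ operator commute and $x\circ Mx\in-K$. It is *nondegenerate* if $x=0$ whenever $x$ and $Mx$ operator commute and $x\circ Mx=0$.

**Definition 3.** For an ordered Jordan frame $c_1,\dots,c_r$ and $\alpha\subseteq\{1,\dots,r\}$, the space
$$W_\alpha:=\bigoplus_{i\in\alpha}\ \bigoplus_{j\ge i}V_{ij}$$
is a *frame subspace*. The *frame minors* of $M$ are the numbers $\det M_W$, where $W$ runs over all frame subspaces.

**Example 1.** For $K=\mathbb R^n_+$, the frame minors are the principal minors. In a spin algebra, the frame subspaces are $\{0\}$, $\mathbb Rc$, $c^\perp$ and $V$, with $c$ primitive. For invertible $M$ the corresponding minors are
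$$1,\qquad\langle c,Mc\rangle,\qquad \det M\,\langle c,M^{-1}c\rangle,\qquad\det M.$$
So, when $\det M>0$, condition (1) says exactly that the frame minors are nonnegative.

The next theorem collects the known results that we need.

**Theorem 1.**

(i) [8] *The GUS-property implies the P-property, and the P-property implies $\det M>0$.*

(ii) [14] *Suppose $\langle y,Nx\rangle\ge0$ for all $(x,y)\in\mathcal C$. Let $\tau(N)$ be the largest real part of an eigenvalue of $N$. Then $\tau(N)$ is an eigenvalue with an eigenvector in $K$, and $\exp(tN)K\subseteq K$ for $t\geq0$. Consequently $(sI-N)^{-1}K\subseteq K$ for $s>\tau(N)$.*

(iii) *Let $X$ be a closed semialgebraic set and $\xi\in X$. Let $\chi(X,\xi)$ be the Euler characteristic of the intersection of $X$ with a sufficiently small sphere centred at $\xi$. This number is invariant under local homeomorphisms. If an orthogonal involution $\sigma$ preserves $X$ and fixes $\xi$, then*
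$$\chi(X,\xi)\equiv\chi(X\cap\operatorname{Fix}\sigma,\xi)\pmod 2.$$

The invariance in (iii) follows from the local conic structure theorem [3, Section 9.3], by which local homology determines $\chi(X,\xi)$. The congruence is the simplest case of Smith theory. The non-fixed points split, by lexicographic comparison with their images, into two semialgebraic sets exchanged by $\sigma$, and the semialgebraic Euler characteristic is additive [5, Chapter 4].

## 2. Results

We begin with the formal properties of frame minors.

**Lemma 1.**

(i) *The orthogonal complement of a frame subspace is a frame subspace. Frame subspaces of $V_c$ are frame subspaces of $V$. The frame subspaces of a direct sum of algebras are the direct sums of frame subspaces.*

(ii) *A linear isomorphism between two symmetric cones maps frame subspaces to frame subspaces.*

(iii) *Let $z=\sum_{i\in\alpha}\varepsilon^ic_i-\sum_{i\notin\alpha}\varepsilon^ic_i$. Then $D_z\to\Pi_{W_\alpha}$ as $\varepsilon\downarrow0$.*

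(iv) *If $M$ has nonnegative (positive) frame minors, then so do $M^T$, $M_c$, $M^g$ and, when it exists, $M^{-1}$.*

**Proof.** For the first assertion of (i), replace $\alpha$ by its complement. For the second, list a frame of $V_{e-c}$ first and omit its indices from $\alpha$. The third holds because $V_{ij}=0$ when $c_i$ and $c_j$ lie in different summands.

We prove (ii) by induction on the rank. Let $g$ be the isomorphism. If $1\notin\alpha$, then $W_\alpha$ is a frame subspace of $V_{e-c_1}$. Since $g$ maps $K_{e-c_1}$ isomorphically onto a face, the induction hypothesis and (i) apply. If $1\in\alpha$, apply this case to $W_\alpha^\perp$ and $g^{-T}$, and use $(gW_\alpha)^\perp=g^{-T}W_\alpha^\perp$.

Item (iii) follows from (PR4). Item (iv) follows from (i), (ii), the identity $\langle gu,M^ggv\rangle=\langle u,Mv\rangle$, and Jacobi's formula $\det(M^{-1})_W=\det M_{W^\perp}/\det M$. □

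**Lemma 2.** *Let $V=V'\oplus V''$ be an orthogonal decomposition into subspaces, and let $M_{ij}$ be the blocks of $M$. Let $D''$ be self-adjoint on $V''$ with $\delta(M,0\oplus D'')\ne0$. Define the* reduction of $M$ by $D''$ *to be*
$$B:=M_{11}-M_{12}(D''M_{22}+I-D'')^{-1}D''M_{21}.$$
*Then $\delta(M,D'\oplus D'')=\delta(M,0\oplus D'')\,\delta(B,D')$ for every self-adjoint $D'$ on $V'$. Moreover, $Ba'=b'$ if and only if $M(a'+a'')=b'+b''$ for some $(a'',b'')\in\mathcal R(D'')$, and this pair is determined by $a'$.*

**Proof.** The first assertion is Schur's determinant formula. For the second, solve $D''(M_{21}a'+M_{22}a'')+(I-D'')a''=0$ for $a''$. □

The second assertion shows that reductions can be performed in stages.

The next lemma will be used to compute a degree. Its first step, a descent through the faces of $K$, is close in spirit to the descent in [11].

**Lemma 3.** *If $M$ has nonnegative frame minors, then $0$ is the only solution of $\mathrm{LCP}(M,e)$.*

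**Proof.** A nonzero solution $x$ with support $p$ satisfies $-M_px=p$. If there is such a solution, we can therefore choose a nonzero idempotent $p$ of least rank for which the convex set
$$\Omega:=\{u\in V_p:-M_pu\in\operatorname{int}K_p\}$$
meets $K_p$. By (PR1), the support of a point of $\Omega\cap\partial K_p$ would be a smaller such idempotent. Hence $\Omega\subseteq\operatorname{int}K_p$. Since $\Omega+\ker M_p=\Omega$ and $K_p$ contains no line, $M_p$ is invertible.

Put $S:=-M_p^{-1}$. Then $S$ maps $\operatorname{int}K_p$ into itself, and $-S$ has nonnegative frame minors by Lemma 1. In particular, $\langle c,Sc\rangle=0$ for all primitive $c\in V_p$.

Let $e_1,\dots,e_m$ be the units of the simple ideals of $V_p$, and let $f\le e_i$ be an idempotent of rank two. In the spin algebra $V_f$, the vector $S_fc$ lies in $K_f\cap c^\perp=\mathbb R_+Jc$ for every primitive $c$. The primitive idempotents of $V_f$ thus form a connected spanning set of eigenvectors of $JS_f$. Hence $S_f=\lambda J$ with $\lambda\ge0$. Now $0\le\det(-S_f)=-\lambda^{\dim V_f}$ gives $S_f=0$. Summing over a Jordan frame, we get $\langle e_i,Se_i\rangle=0$ for every $i$.

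Draw an arc $i\to j$ when $\langle e_i,Se_j\rangle>0$. There are no loops, and every vertex has an outgoing arc because $Sp\in\operatorname{int}K_p$. Take a shortest directed cycle. It has no chords.

For its vertices choose primitive $d_i\le e_i$ such that $\langle d_i,Sd_j\rangle>0$ on all its arcs. This is possible because each of these expressions is a nonnegative, nonzero analytic function on the connected manifold of choices. For the other pairs of its vertices,
$$0\le\langle d_i,Sd_j\rangle\le\langle e_i,Se_j\rangle=0.$$
The span of the $d_i$ is $V_{\sum d_i}$, a frame subspace. The minor of $-S$ on it is minus the product of the entries of $S$ along the cycle. It is negative, a contradiction. □

**Lemma 4.** *If $(x,y),(x',y')\in\mathcal C$, then there are $u,v\in K$ such that $(x+u,y+v)$ and $(x'+u,y'+v)$ are both strict pairs in $\mathcal C$.*

**Proof.** Put $u:=e-\operatorname{supp}(y+y')$ and $v:=e-\operatorname{supp}(x+x'+u)$. Call the new pairs $(X,Y)$ and $(X',Y')$. Both lie in $\mathcal C$. Since $u\le\operatorname{supp}X$ and $u\le\operatorname{supp}X'$, the elements $X+X'$ and $X+(\operatorname{supp}X'-u)$ have the same support. By (PR3),
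$$r-\operatorname{rank}v=\operatorname{rank}(X+X')\le\operatorname{rank}X+\operatorname{rank}X'-\operatorname{rank}u.$$
In the same way,
$$r-\operatorname{rank}u\le\operatorname{rank}(Y+Y')\le\operatorname{rank}Y+\operatorname{rank}Y'-\operatorname{rank}v.$$
Adding gives $\operatorname{rank}(X+Y)+\operatorname{rank}(X'+Y')\ge2r$. So both pairs are strict. □

We next split a tangent vector of $\mathcal C$ into pieces of rank at most two.

**Lemma 5.** *Let $(x,y)$ be strict and $(a,b)\in\mathcal R(D_{x-y})$. There are $g\in\operatorname{Aut}(K)$, an idempotent $c$, and orthogonal idempotents $p_1,\dots,p_k$ with sum $e$, such that*
$$g\cdot(x,y)=(c,e-c),\qquad g\cdot(a,b)=\sum_i(a_i,b_i),\qquad a_i,b_i\in V_{p_i},$$
*and each $i$ is of one of the following types.*

(A) *$p_i$ is primitive. Either $p_i\le c$ and $b_i=0$, or $p_i\le e-c$ and $a_i=0$.*

(B) *$V_{p_i}$ is a spin algebra, and $p_i=c_i+c_i'$ with primitive $c_i\le c$ and $c_i'\le e-c$. For some $\beta_i\in\mathbb R$ and $h_i\in V(c,\frac12)$,*
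$$a_i=\beta_ic_i+h_i,\qquad b_i=-\beta_ic_i'-h_i.$$

**Proof.** The action in (PR5) maps tangent spaces of $\mathcal C$ to tangent spaces. Using an automorphism of the first kind, we may assume $(x,y)=(c,e-c)$. Then $a=u+h$ and $b=v-h$, where $u\in V_c$, $v\in V_{e-c}$ and $h\in V(c,\frac12)$.

For $z\in V(c,\frac12)$, the action of $\Gamma_{e-c}(z)$ fixes $(c,e-c)$, leaves the component $h$ unchanged, and replaces $u+v$ by $u+v+2z\circ h$. Choose $z$ to minimize the norm of this vector. After this change, $u+v$ is orthogonal to $V(c,\frac12)\circ h$. Since $(u+v)\circ h\in V(c,\frac12)$, this gives $(u+v)\circ h=0$.

Write $u=\sum u_if_i$ and $v=\sum v_jf_j'$ in frames of $V_c$ and $V_{e-c}$. The Peirce component of $h$ between $f_i$ and $f_j'$ vanishes unless $u_i=-v_j$. So $c,a,b$ split along the subalgebras with units
$$\sum_{u_i=\beta}f_i+\sum_{v_j=-\beta}f'_j\qquad(\beta\in\mathbb R).$$
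Treating each of these separately, we may assume $u=\beta c$ and $v=-\beta(e-c)$.

Since $\sigma_ch=-h$, there is a spectral decomposition $h=\sum\lambda_i(d_i-\sigma_cd_i)$, with $\lambda_i>0$ and all the $d_i,\sigma_cd_i$ primitive and mutually orthogonal. The idempotent $p_i:=d_i+\sigma_cd_i$ has rank two, lies in a simple ideal and is fixed by $\sigma_c$. Hence $p_i=c_i+c_i'$ with idempotents $c_i\le c$ and $c_i'\le e-c$. Neither is zero, because $\sigma_c$ is not the identity on $V_{p_i}$. These $p_i$ are of type (B). Splitting $c-\sum c_i$ and $e-c-\sum c_i'$ into primitive idempotents gives those of type (A). □

The last lemma concerns one second-order cone. As in [1,16], the argument studies the eigenvalues of the transformation multiplied by $J$. The P-property is not assumed.

**Lemma 6.** *Let $B$ be a transformation with nonnegative frame minors on a spin algebra.*

(i) *If $c$ is primitive and $\langle c,Bc\rangle=0$, then $(B+B^T)c\in\mathbb RJc$. In particular, for primitive $c$, $Bc\in\mathbb RJc$ if and only if $B^Tc\in\mathbb RJc$.*

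(ii) *If $\det B>0$ and $Bc\notin\mathbb RJc$ for all primitive $c$, then $\delta(B,D(c,s))>0$ for all primitive $c$ and all $s>0$.*

**Proof.** In (i), $c$ minimizes $\langle d,Bd\rangle$ over the primitive idempotents $d$. So $(B+B^T)c$ is orthogonal to $V(c,\frac12)$, as well as to $c$.

For (ii), put $N:=JB$. By Example 1, Theorem 1(ii) applies to $N$, $N^T$ and $N^{-1}$. By the hypothesis and (i), none of them has an eigenvector in $\partial K$. So $N$ and $N^T$ have eigenvectors $v,v'\in\operatorname{int}K$ for $\tau:=\tau(N)$. Since $\det(-N)<0$, we have $\tau>0$. An eigenvector of $N^{-1}$ in $K$ is not orthogonal to $v'$, so $\tau(N^{-1})=1/\tau$.

Suppose $\delta(B,D(c,s))=0$. By (4), $(sI-N)a=\kappa c$ for some nonzero $a\in T_c$ and some $\kappa\in\mathbb R$.

- If $s>\tau$, then $\kappa\ne0$ and $a/\kappa\in K\cap T_c=\mathbb R_+c$. So $c$ is an eigenvector of $N$.
- If $s<\tau$, then $0\ne Na\in T_c$ and $(s^{-1}I-N^{-1})Na=-\kappa c/s$. The previous argument, applied to $N^{-1}$, again makes $c$ an eigenvector.
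- If $s=\tau$, pairing with $v'$ gives $\kappa=0$. Then $a$ and $v$ span a plane of eigenvectors, which meets $\partial K\setminus\{0\}$.

Each case is impossible, so the sign of $\delta(B,D(c,s))$ does not depend on $s$. It is positive because, for $s>\tau$, Jacobi's formula gives
$$\det(B-sJ)_{T_c}=\det(sI-N)\,\langle Jc,(sI-N)^{-1}c\rangle\ge0.\qquad\square$$

### 2.1. Necessary and sufficient conditions for GUS-property

**Theorem 2.** *For a linear transformation $M$ on any Euclidean Jordan algebra, the following are equivalent.*

(G1) *$M$ has the GUS-property.*

(G2) *$\det(L_xM+L_y)>0$ for every strict pair $(x,y)\in\mathcal C$.*

(G3) *$M^T$ has the GUS-property.*

*When they hold, the frame minors of $M$ are nonnegative.*

**Proof.** By (3), condition (G2) says that $\delta(M,D_z)>0$ for all invertible $z$. By (2), it is unchanged by transposition. By Lemma 1(iii), it implies that the frame minors are nonnegative. So it suffices to prove (G1) ⇔ (G2).

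Put $F(z):=Mz^+-z^-$. The solutions of $\mathrm{LCP}(M,q)$ correspond bijectively to the points of $F^{-1}(-q)$. The Jacobian determinant of $F$ at an invertible $z$ is $\delta(M,D_z)$.

*(G2) ⇒ (G1).* Suppose $F(z)=0$, and let $c=\operatorname{supp}z^+$. Then $(z^+,Mz^+)=(z^+,z^-)$ lies in $\mathcal R(D_{2c-e})$, so $z=0$. Since $F$ is continuous and positively homogeneous, it is proper, and it has a Brouwer degree [10]. By Lemma 3, $F^{-1}(-e)=\{-e\}$. Near $-e$, $F$ is the identity. So $F$ has degree one and is onto.

The image under $F$ of the non-invertible elements has measure zero. A point outside this image has exactly one preimage, since each preimage contributes $+1$ to the degree. If $F$ were not injective, Lemma 4 would give distinct invertible $z,z'$ with $F(z)=F(z')$. By the inverse function theorem, an open set of points would then have two preimages. Hence $F$ is bijective.

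*(G1) ⇒ (G2).* By invariance of domain, $F$ is a homeomorphism. It is the identity on $-K$, so it preserves orientation. Thus $\delta(M,D_z)\ge0$ for all invertible $z$.

Suppose equality holds for some $z$. By (2), there is $(a,b)\in\mathcal R(D_z)$ with $a\ne0$ and $b=M^Ta$. Since $(M^g)^T=(M^T)^g$, we may replace $M$ by $M^g$ and assume that $(a,b)$ has the form given in Lemma 5. Define
$$f(x,y):=\langle a,y\rangle-\langle b,x\rangle=\langle a,y-Mx\rangle,\qquad X:=\{(x,y)\in\mathcal C:f(x,y)\ge0\},$$
and let $\xi:=(c,e-c)$. Then $f(\xi)=0$. The homeomorphism $(x,y)\mapsto y-Mx$ takes $X$ onto a closed half-space and $\xi$ to a boundary point. Therefore $\chi(X,\xi)=1$.

The reflections $\sigma_{p_i}$ commute, and their common fixed space is $U:=\bigoplus_iV_{p_i}$. Acting on both coordinates, they preserve $X$ and fix $\xi$. Put $X_U:=X\cap(U\times U)$. Repeated use of Theorem 1(iii) shows that $\chi(X_U,\xi)$ is odd.

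We now compute this number directly. The set $\mathcal C\cap(U\times U)$ is the product of the complementarity sets of the $V_{p_i}$, and on it $f$ is a sum of one term for each factor. A term of type (A) vanishes near $\xi$. In a factor of type (B), the complementary pairs near $(c_i,c_i')$ are
$$x=\lambda\big(c_i+\theta+\tfrac12\|\theta\|^2c_i'\big),\qquad y=\mu\big(c_i'-\theta+\tfrac12\|\theta\|^2c_i\big),$$
with $\lambda,\mu$ near $1$ and $\theta\in V_{p_i}\cap V(c,\frac12)$ near $0$. The corresponding term is
$$\tfrac12\beta_i(\lambda+\mu)\|\theta\|^2+(\lambda-\mu)\langle h_i,\theta\rangle .$$
This is a quadratic form in the local coordinates
$$\sqrt{\lambda+\mu}\,\theta,\qquad\frac{\lambda-\mu}{\sqrt{\lambda+\mu}},\qquad\lambda+\mu-2.$$
So $(X_U,\xi)$ is locally homeomorphic to $(\{Q\ge0\},0)$ for a quadratic form $Q$. The unit vectors with $Q\ge0$ deformation retract onto the unit sphere of the sum of the nonnegative eigenspaces of $Q$. This sphere, possibly empty, has Euler characteristic $0$ or $2$. Hence $\chi(X_U,\xi)$ is even, a contradiction. □

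### 2.2. Products of second-order cones

We now extend [1, Theorem 3] from one cone to any number of cones. The transformation may couple the factors arbitrarily.

**Theorem 3.** *Let $V=V^1\oplus\dots\oplus V^m$, where each $V^i$ is $\mathbb R$ or a spin algebra. For a linear transformation $M$ on $V$, the following are equivalent.*

(T1) *$M$ has the GUS-property.*

(T2) *$M$ has the P-property and nonnegative frame minors.*

(T3) *$M^T$ has the P-property, and $M$ has nonnegative frame minors.*

(T4) *$M^T$ has the GUS-property.*

(T5) *$M$ is nondegenerate and has nonnegative frame minors.*

**Proof.** Theorems 1(i) and 2 give (T4) ⇔ (T1) ⇒ (T2) ⇒ (T5). Once (T5) ⇒ (T1) is proved, (T3) ⇔ (T4) follows by transposition. So assume (T5). By Theorem 2, we must show that $\delta(M,D_z)>0$ for all invertible $z$. We use induction on $m$, the case $m=0$ being trivial.

*Step 1: blocks equal to $0$ or $I$.* The compression $M_{V^i}$ is nonsingular by nondegeneracy, so its determinant is positive. We can therefore reduce $M$ by either of the operators $0$ and $I$ on $V^i$. By Lemmas 1(i) and 2, both reductions satisfy (T5) on the sum of the other ideals. The induction hypothesis gives
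$$\delta(M,D_z)>0\quad\text{whenever some block of $D_z$ is $0$ or $I$.} \tag{5}$$
If some $V^i$ is $\mathbb R$, we are done. Assume from now on that every $V^i$ is a spin algebra.

*Step 2: a second induction.* We use three kinds of operators on $V^i$.

- A *vertex* is the projection onto a frame subspace.
- An *edge* is $t\Pi_{\mathbb Rc}$ or $I-t\Pi_{\mathbb Rc}$, with $c$ primitive and $0\le t<1$.
- A *middle* operator is one of the $D(c,s)$.

Let $(\mathrm A_k)$ be the statement that $\delta(M,D_1\oplus\dots\oplus D_m)\ge0$ whenever at most $k$ blocks are middle and the others are vertices. Then $(\mathrm A_0)$ is part of (T5).

Assume $(\mathrm A_k)$ for some $k<m$. Let $D''=D_2\oplus\dots\oplus D_m$ have exactly $k$ middle blocks, the others being edges. The determinant $\delta(M,D_1\oplus D'')$ is affine in each edge parameter. By $(\mathrm A_k)$, it is nonnegative when $D_1$ is a vertex. It is positive when $D_1$ is $0$ or $I$, since (5) makes it positive when all edge parameters vanish. So the reduction $B$ of $M$ by $D''$ exists, has nonnegative frame minors, and has $\det B>0$. We shall prove that
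$$Bc\notin\mathbb RJc\quad\text{for every primitive }c\in V^1. \tag{6}$$

Given (6), Lemmas 2 and 6 yield $\delta(M,D_1\oplus D'')>0$ for every middle $D_1$. Every vertex is a limit of edges, and any ideal can play the role of $V^1$. So $(\mathrm A_{k+1})$ follows. For $k=m-1$ we obtain positivity when all blocks are middle, which together with (5) completes the proof.

To prove (6), suppose that $Bc\in\mathbb RJc$.

*Step 3: removing the edges.* Suppose an edge parameter has the value $t_0>0$, and let it vary in $[0,1)$. By the Sherman–Morrison formula, the reduction has the form
$$B(t)=B(t_0)+\varphi(t)\,uv^T,\qquad\varphi(t)=\frac{t-t_0}{1+\eta(t-t_0)},$$
for fixed $u,v\in V^1$ and $\eta\in\mathbb R$. Since $\langle c,B(t)c\rangle\ge0$ and $\varphi$ takes both signs, $\langle u,c\rangle\langle v,c\rangle=0$. So $\langle c,B(t)c\rangle=0$ for all $t$.

If $\langle v,c\rangle=0$, then $B(0)c=B(t_0)c$. Otherwise $\langle u,c\rangle=0$, and Lemma 6(i), applied at $0$ and at $t_0$, gives $u\in\mathbb RJc$. In both cases $B(0)c\in\mathbb RJc$.

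Thus we can set all edge parameters to zero while keeping $Bc\in\mathbb RJc$. Then $\delta(M,D(c,1)\oplus D'')=0$ by (PR6) and Lemma 2. This contradicts (5) unless $D''$ has no edges. Hence $k=m-1$ and $D_2,\dots,D_m$ are all middle.

*Step 4: all other blocks are middle.* Write $D_j=D(p_j,s_j)$. By Lemma 2 there is $x=(c,x_2,\dots,x_m)$ with
$$(Mx)_1=Bc,\qquad (x_j,(Mx)_j)\in\mathcal R(D_j)\quad(j\ge2).$$
It suffices to show that $x_j\in\mathbb Rp_j$ for all $j\geq2$. For then $(Mx)_j\in\mathbb RJp_j$ by (4), so $x$ and $Mx$ operator commute and $x\circ Mx=0$. This contradicts nondegeneracy.

By symmetry, take $j=2$. By (5) we can reduce $M$ by $D_3\oplus\dots\oplus D_m$. This gives a transformation
$$\begin{bmatrix}A&G\\H&E\end{bmatrix}\quad\text{on }V^1\oplus V^2,$$
and (5) shows that $\delta(A,\cdot)$ and $\delta(E,\cdot)$ are positive at all middle operators. Put $u:=Hc$ and $v:=G^Tc$.

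For primitive $p\in V^2$ and $s>0$, the compression of $E-sJ$ to $T_p$ is nonsingular. So there are unique $a,a'\in T_p$ and $\kappa,\kappa'\in\mathbb R$, smooth in $(p,s)$, with
$$(E-sJ)a+u=\kappa Jp,\qquad (E-sJ)^Ta'+v=\kappa'Jp. \tag{7}$$
At $(p_2,s_2)$ we have $a=x_2$. Let $B(p,s)$ be the further reduction by $D(p,s)$, and put
$$\psi(p,s):=\langle c,B(p,s)c\rangle=\langle c,Ac\rangle+\langle v,a\rangle=\langle c,Ac\rangle+\langle u,a'\rangle.$$
Then $\psi\ge0$ by Step 2, and $\psi(p_2,s_2)=0$. By (7), $\psi$ is the stationary value, with respect to $(a,a',\kappa,\kappa')$, of
$$\langle c,Ac\rangle+\langle v,a\rangle+\langle a',(E-sJ)a+u\rangle-\langle\kappa a'+\kappa'a,Jp\rangle .$$
Let a bar denote the component in $V^2(p,\frac12)$. Differentiating in $s$ and in $p$, we find that at every zero of $\psi$,
$$\langle a',Ja\rangle=-\langle\bar a',\bar a\rangle=0,\qquad \kappa\bar a'+\kappa'\bar a=0. \tag{8}$$

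Let $a_0,a_0'$ be the values of $a,a'$ at $(p_2,s_2)$. We must show that $\bar a_0=0$. Suppose not. There are two cases.

*Case 1: $\bar a_0'=0$.* Then $a_0'=\lambda p_2$ for some $\lambda$, and $\kappa'=0$ by (8). At $(p_2,s)$, the second equation of (7) is solved by $a'=a_0'$ and $\kappa'=(s_2-s)\lambda$. Hence $\psi(p_2,s)=0$ for all $s$. For $s$ near $s_2$ we still have $\bar a\neq0$, so (8) forces $\lambda=0$. Thus $v=0$ by (7), and so $B^Tc=A^Tc$. By Lemma 6(i), $A^Tc\in\mathbb RJc$. This contradicts $\delta(A,D(c,1))>0$.

*Case 2: $\bar a_0'\ne0$.* By (8), $\bar a_0$ and $\bar a_0'$ are linearly independent, and $\kappa=\kappa'=0$ at $(p_2,s_2)$. Fix $s=s_2$ and put $Q:=E-s_2J$, so that $u=-Qa_0$ and $v=-Q^Ta_0'$. The functions
$$\ell(p):=\langle a_0,Jp\rangle,\qquad\ell'(p):=\langle a_0',Jp\rangle$$
vanish at $p_2$ and have independent differentials there. From (7),
$$Q(a-a_0)=\kappa Jp,\qquad\psi(p,s_2)=\langle v,a-a_0\rangle=-\kappa\,\ell'(p).$$

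If $Q$ is invertible, the condition $a\in T_p$ gives
$$\psi(p,s_2)=\frac{\ell(p)\,\ell'(p)}{\langle Jp,Q^{-1}Jp\rangle}.$$
The denominator equals $\det Q_{T_p}/\det Q$, which is nonzero. So $\psi$ takes negative values near $p_2$, a contradiction.

If $Q$ is singular, choose nonzero $w\in\ker Q$ and $w'\in\ker Q^T$. Neither lies in any $T_p$. The primitive idempotents form a connected set, so each of $w,w'$ is, up to sign, an interior point of the cone of $V^2$. In particular, $\langle w',Jw\rangle\neq0$. The solutions of (7) are now
$$a=a_0-\lambda w,\quad a'=a_0'-\lambda'w',\quad\kappa=\kappa'=0,\qquad\text{where }\ \lambda=\frac{\ell(p)}{\langle w,Jp\rangle},\quad \lambda'=\frac{\ell'(p)}{\langle w',Jp\rangle}.$$
Thus $\psi(p,s_2)=0$ for every $p$, and (8) gives
$$\langle a_0'-\lambda'w',J(a_0-\lambda w)\rangle=0.$$
As $p$ varies near $p_2$, the point $(\lambda,\lambda')$ fills a neighbourhood of the origin. So the coefficient $\langle w',Jw\rangle$ of $\lambda\lambda'$ is zero, again a contradiction.

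This proves (6), and with it the theorem. □

### 2.3. Lipschitzian GUS-property

With strict inequalities, frame minors give an exact criterion on every symmetric cone, and no P-property is needed.

**Theorem 4.** *For a linear transformation $M$ on any Euclidean Jordan algebra, the following are equivalent.*

(L1) *All frame minors of $M$ are positive.*

(L2) *Every linear transformation sufficiently close to $M$ has the GUS-property.*

(L3) *$M$ has the Lipschitzian GUS-property.*

**Proof.** *(L1) ⇒ (L2).* Take an ordered Jordan frame, a set $\alpha$, and $k$ distinct pairs $(i,i+1)$ with $i\in\alpha$ and $i+1\notin\alpha$. Choose $t_i\in[0,1]$ for each pair. Let $D$ equal $t_iI$ on $V_{i,i+1}$ for these pairs, and let it agree with $\Pi_{W_\alpha}$ on the other Peirce spaces. We call $D$ a *pattern with $k$ pairs*. If $(a,b)\in\mathcal R(D)$, then the component of $b$ vanishes on each Peirce space where $D=I$, and that of $a$ vanishes where $D=0$.

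We claim that $\delta(M,D)>0$ for every $M$ satisfying (L1) and every pattern $D$. We use induction on $k$. The case $k=0$ is (L1).

Let $k\ge1$. A pair with $t_i=1$ can be dropped. A pair with $t_i=0$ can be dropped after interchanging its two idempotents. So, by continuity, it suffices to show that $\delta(M,D)\neq0$ when all $t_i\in(0,1)$.

Suppose $(a,b)\in\mathcal R(D)$, with $b=Ma$ and $a\neq0$. Let $(i,i+1)$ be the last pair, and let $h:=a_{i,i+1}$. If $h=0$, then $b_{i,i+1}=0$, and the same vector works with $t_i=1$. This contradicts the induction hypothesis. So $h\ne0$.

We now move this pair to the end of the frame. Suppose $j:=i+2\le r$, and assume first that $j\notin\alpha$. Place $c_j$ before $c_i,c_{i+1}$, with each idempotent keeping its membership or non-membership in $\alpha$. The new pattern $\widetilde D$ differs from $D$ only on $V_{ij}$, where it is $0$ instead of $I$. By (PR2), there is $z\in V_{i+1,j}$ with $2z\circ h=-a_{ij}$. Put $g:=\Gamma_{c_{i+1}}(z)$. The components $a_{l,i+1}$ vanish unless $l\le i$ and $l\in\alpha$, so
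$$ga=a+2\sum_{l\le i,\ l\in\alpha}z\circ a_{l,i+1}.$$
This changes $a$ only in spaces $V_{lj}$ on which $D=I$, and it makes $(ga)_{ij}=0$.

The vector $g^{-T}b$ differs from $b$ only in the spaces $V_{l,i+1}$. For $l\ne i+1$ the change is $-2z\circ b_{lj}$. This is zero when $l\le i$ and $l\in\alpha$, and for all other $l$ we have $D=0$ on $V_{l,i+1}$. Hence $g\cdot(a,b)\in\mathcal R(\widetilde D)$, with the same $h$.

If $j\in\alpha$, apply this argument to $(b,a)\in\mathcal R(I-D)$, and use the inverse transpose of the resulting automorphism. Here $I-D$ is a pattern once $\alpha$ is complemented and each pair is reversed.

By Lemma 1(iv), replacing $M$ by $M^g$ preserves (L1). After finitely many such steps, we may therefore assume that the last pair is $(r-1,r)$.

Since $h\ne0$, the space $V':=V_{c_{r-1}+c_r}$ is a spin algebra. Relative to $V'\oplus V'^\perp$ we have $D=D(c_{r-1},s)\oplus D''$ for some $s>0$. Changing the frame of $V'$ does not change $D''$. So, for each frame subspace $W$ of $V'$, the operator $\Pi_W\oplus D''$ is a pattern with $k-1$ pairs. By induction, the reduction $B$ of $M$ by $D''$ exists and has positive frame minors. In particular, $Bc\notin\mathbb RJc$ for all primitive $c\in V'$. Lemmas 2 and 6(ii) give $\delta(M,D)>0$, a contradiction. The claim is proved.

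Now suppose $(a,Ma)\in\mathcal R(D_z)$, with $z$ invertible. Apply Lemma 5, and order the resulting frame so that each $c_i'$ directly follows $c_i$. Let $\alpha$ index the idempotents below $c$. Then $g\cdot(a,Ma)\in\mathcal R(D)$, where $D$ is the pattern whose pairs are the blocks of type (B), with all $t_i=\frac12$. The claim, applied to $M^g$, gives $a=0$.

Thus $\delta(M,D_z)$ never vanishes. Moving the eigenvalues of $z$, without changing their signs, to those in Lemma 1(iii) shows that it is positive. By Theorem 2, $M$ has the GUS-property. The ordered Jordan frames form a compact set, so (L1) is an open condition. This gives (L2).

*(L2) ⇒ (L1).* By Theorem 2, all transformations near $M$ have nonnegative frame minors. A singular matrix is a limit of matrices with negative determinant. So no frame minor of $M$ can vanish.

*(L2) ⇒ (L3).* Suppose $M+E$ has the GUS-property whenever $\|E\|<\varepsilon$. Let $x\ne x'$ solve $\mathrm{LCP}(M,q)$ and $\mathrm{LCP}(M,q')$, and put
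$$E:=\frac{(q-q')(x-x')^T}{\|x-x'\|^2}.$$
Both $x$ and $x'$ solve $\mathrm{LCP}(M+E,q-Ex)$. Hence $\|E\|\ge\varepsilon$, that is, $\|x-x'\|\le\varepsilon^{-1}\|q-q'\|$.

*(L3) ⇒ (L2).* Let $\Phi$ be the solution map of $M$. The solutions of $\mathrm{LCP}(M+E,q)$ are the fixed points of $x\mapsto\Phi(q+Ex)$. For small $\|E\|$, this map is a contraction for every $q$. □

Our final example shows that, already for two second-order cones, the principal minors of $M$ and $M^{-1}$ cannot replace the frame minors.

**Example 2.** Let $\mathcal S^2$ be the spin algebra of real symmetric $2\times2$ matrices, and let $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$. For $\gamma>0$, define $M$ on $\mathcal S^2\oplus\mathcal S^2$ by
$$M(X,Y):=(X+\gamma y_{22}E_1,\ Y-x_{22}E_1).$$
Suppose $(X,Y)$ and $M(X,Y)$ operator commute and their product lies in $-K$. If $y_{22}=0$, then $X=0$. If $y_{22}\ne0$, then $X$ is diagonal and $x_{22}^2\le0$. In both cases $x_{22}=0$, which gives $Y=0$ and then $X=0$. So $M$ has the P-property for every $\gamma$. The same argument applies to $M^T$.

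The minor of $M$ on the frame subspace $W_1\oplus W_2$ is
$$1+\gamma\,\omega(W_1)\,\omega(W_2),\qquad \omega(W):=\langle E_2,\Pi_WE_1\rangle .$$
Here $\omega(\{0\})=\omega(\mathcal S^2)=0$. For primitive $c$, the number $\omega(\mathbb Rc)=c_{11}c_{22}$ ranges over $[0,\frac14]$, and $\omega(c^\perp)=-c_{11}c_{22}$. The least frame minor is therefore $1-\gamma/16$.

By Theorems 3 and 4, $M$ has the GUS-property exactly when $\gamma\le16$, and the Lipschitzian GUS-property exactly when $\gamma<16$. Yet for every $\gamma>0$, all principal minors of $M$ and of $M^{-1}$ are at least $1$.
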